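# A Square-Root Law for the Stepsize of Anarchic Federated Learning with Delayed Gradient Averaging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In delayed gradient averaging (DGA), a client uses its own gradient until the global gradient arrives, and then exchanges one for the other. Existing guarantees are informative only for stepsizes of order $1/(LD)$, where $L$ is the smoothness constant and $D$ is the delay. Uncorrected delayed gradients tolerate the same stepsize. We determine the true limit for anarchic clients with convex losses. Suppose that each client's delay fluctuates by at most $J$ rounds and that its report is at most $\tau$ rounds old. Then the largest stable stepsize is
$$\Theta\left(\frac{1}{L\big(1+\tau+\sqrt{D\hat J}\big)}\right),$$
where $\hat J=J+1$ if clients may run several local iterations and $\hat J=J$ otherwise. Below this threshold we prove convergence bounds without assuming bounded gradients. Above it, three clients with scalar quadratic losses can diverge exponentially, even with in-order delivery. For losses with condition number $\kappa$, the best constant stepsize gives a convergence time constant of $\Theta\big(\kappa(1+\tau+\sqrt{D\hat J})+D\kappa^{2/3}\big)$.

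## KEYWORDS

federated learning, delayed gradient, jitter, stability

## 1 INTRODUCTION

In federated learning (FL) over a slow network, a client that waits for the server is idle most of the time. DGA [16] avoids the wait. Each client keeps computing and repairs its model when an old global gradient arrives. Li and Gong [8] combined this idea with anarchic FL [15] in their AFL-DGA algorithm, where participation, local iteration numbers and delays vary across clients and over time.

The analyses in [8, 16] assume that gradients are bounded by $G$. With $K$ local iterations, they contain an error term $\eta^2L^2(K+D)^2G^2$, which exceeds the trivial bound $G^2$ once $\eta L(K+D)>1$. Gradient descent with uncorrected delayed gradients already works up to that scale [1, 12]. These bounds therefore do not show whether the correction makes learning more stable. They also treat a steady delay and an erratic delay alike.

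In this paper, we ask: *how large a stepsize does DGA tolerate, and how much of it does each form of anarchy take away?* The answer depends on a parameter absent from these bounds. This is the **jitter** $J$, the range over which a single client's delay varies.

Our contributions are as follows.

- We prove convergence bounds for $\eta L\lesssim 1/(1+\tau+\sqrt{D\hat J})$, with heterogeneous data, stochastic gradients and arbitrarily different latencies across clients. The iterates approach a minimizer of an average of Moreau envelopes, up to an explicit error floor.
- We prove a matching divergence result for every $D$, $J$ and $\tau$. One round of jitter forces $\eta L=O(1/\sqrt D)$. So does the freedom to choose between one and two local iterations, even under constant delays.
- We determine the best linear rate attainable with a constant stepsize, up to a constant factor in the exponent.

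Section 2 reviews related work, Section 3 specifies the algorithm, and Section 4 states the results. The proofs are in the appendices.

## 2 RELATED WORK

**Overlapping Computation and Communication.** The closest works are [8, 16], which we compare with in Section 4.2. Other overlapped methods include Overlap-Local-SGD [13], LACCO [7], and LOSCAR-SGD [9], whose analysis assumes homogeneous data. Kale et al. [4] observe experimentally that a related eager correction is more stable than plain delayed updates. To our knowledge, none of these works separates jitter from latency or identifies a stability threshold in terms of both.

**Asynchronous Optimization.** Gradient descent with fixed delay $D$ needs $\eta L=O(1/D)$ and has time constant of order $D\kappa$ [1]. Koloskova et al. [6] obtain a geometric mean of the maximum and average delays, which is still of order $D$ when all delays are close to $D$. Delay-free stepsizes are known for methods that average models [14], and for asynchronous SGD with one pending computation per worker [17]. In our setting each client has up to $D$ gradients in flight.

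**Delay Compensation in Control.** DGA resembles a Smith predictor [11]. Our potential combines a quadratic form with function values, following Popov [10]. We treat jitter as a perturbation of a constant delay, as in jitter-margin analysis [5], using virtual iterates as in [12]. The envelope objective below is the personalization objective of [2], with client-dependent parameters.

## 3 ANARCHIC FEDERATED LEARNING WITH DELAYED GRADIENT AVERAGING

### 3.1 System Setting and Problem Formulation

There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_i f_i$. In round $t=0,1,\dots$, the server holds $w^t$ and client $i$ holds $x_i^t$, with $x_i^0=w^0$.

A client that starts a computation in round $t$ chooses $K=K_i^t\le K_m$ and runs
$$q_0=x_i^t,\qquad q_{k+1}=q_k-\frac{\eta}{K}G_k\quad(0\le k<K),$$
where $G_k$ is a stochastic gradient of $f_i$ at $q_k$. The output is $\frac1K\sum_{k<K}G_k$.

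The *report* $g_i^t$ is the output of the computation that client $i$ started in round $t-\tau_i^t$. This covers slow computations. It also covers absent clients, whose last report is reused.

### 3.2 Algorithm Design

The server computes $\bar g^t=\frac1N\sum_i g_i^t$ and sets $w^{t+1}=w^t-\eta\bar g^t$. Client $i$ receives $\bar g^s$ at the end of round $s+D_i^s$, where $D_i^s\ge0$. It updates
$$x_i^{t+1}=x_i^t-\eta g_i^t+\eta\sum_{s:\ s+D_i^s=t}(g_i^s-\bar g^s).\tag{1}$$
An absent client can perform these additions when it returns. With $u_i^s=g_i^s-\bar g^s$, we obtain
$$x_i^t=w^t-\eta\sum_{s:\ s<t\le s+D_i^s}u_i^s.\tag{2}$$

### 3.3 Rationale

In (1), every completed round has weight $\eta$ at every client, and the client's report stands in for every pending round. This is the bookkeeping for completed rounds in the proof of Lemma 1 of [8]. The description in Section 3.2 of [8] differs in two ways. Absent clients make no provisional update, a variant we do not analyze. Also, local steps have size $\eta$, and client $i$ applies $\bar g^t$ with weight $\eta K_i^t$.

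Equal weights are needed for a stability threshold to exist. Take the weighted rule with no delay, $f_1=f_2=x^2/2$ and $w^0=1$, and let the iteration numbers alternate between $(2,1)$ and $(1,2)$. Two rounds multiply $(x_1,x_2)$ by $H^2$, where
$$H=\begin{pmatrix}-\eta b/2&1-\eta/2\\ 1-\eta b&-\eta\end{pmatrix},\qquad b=1-\eta/2.$$
Since $\det(I+H)=-\eta^2/4$, the eigenvalues are real and one is below $-1$. For $0<\eta\le1$, the vector $(1,1)$ is not an eigenvector. Hence the weighted rule diverges however small the stepsize is.

## 4 CONVERGENCE ANALYSIS

**Assumption 1 (Smooth Convex Losses).** Each $f_i$ is convex and $L$-smooth.

**Assumption 2 (Stochastic Gradients).** Given all computations started in earlier rounds and the earlier steps of its own computation, $G_k$ has mean $\nabla f_i(q_k)$ and variance at most $\sigma^2$.

**Assumption 3 (Admissible Schedule).** The schedule does not depend on the gradient noise. There are integers $1\le D_i\le D$, $0\le J\le D$ and $\tau\ge0$ such that
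$$D_i-J\le D_i^t\le D_i,\qquad 0\le\tau_i^t\le\min\{\tau,t\}.$$

We write $\lesssim$ for an inequality up to an absolute constant, and set
$$\hat J=J+\mathbf 1\{K_m>1\},\qquad \Lambda=1+\tau+\sqrt{D\hat J}.$$
The objective that the algorithm tracks is
$$F_\eta(w)=\frac1N\sum_i\min_x\Big\{f_i(x)+\frac{\|x-w\|^2}{2\eta D_i}\Big\}.$$
We assume that it has a minimizer $w^*$, with value $F_\eta^*$. Let $x_i^*$ be the inner minimizers at $w^*$, and put $g_i^*=\nabla f_i(x_i^*)$ and $\zeta^2=\frac1N\sum_i\|g_i^*\|^2$. The optimality conditions are
$$x_i^*=w^*-\eta D_ig_i^*,\qquad \sum_i g_i^*=0.\tag{3}$$
They imply $\|\nabla f(w^*)\|\le\eta LD\zeta$. If the clients have a common minimizer, then $w^*$ minimizes $f$ and $\zeta=0$.

### 4.1 Main Results

Define
$$\lambda=2\eta(D+\tau)+128\eta^2LD^2,\qquad \rho=\eta L\hat J(1+\eta LD),$$
$$\mathcal B=\frac{\|w^0-w^*\|^2}{\eta}+\frac\lambda\eta\big(f(w^0)-F_\eta^*\big)+\lambda D\zeta^2,\qquad \mathcal E=\frac{\rho^2\zeta^2}{L}+\lambda\sigma^2.$$

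**Theorem 1 (Convergence).** *There are absolute constants $c_0,c_1>0$ such that the following holds under Assumptions 1–3 whenever $\eta L\Lambda\le c_0$.*

*(a) For every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\big[F_\eta(w^t)-F_\eta^*\big]\lesssim\frac{\mathcal B}{T}+\mathcal E.$$

*(b) Suppose that $F_\eta(w)-F_\eta^*\ge\frac{\mu_\eta}{2}\|w-w^*\|^2$ for all $w$, where $0<\mu_\eta\le L$. Then*
$$\mathbb E\|w^T-w^*\|^2+\frac1N\sum_i\mathbb E\|x_i^T-x_i^*\|^2\lesssim\eta\mathcal Be^{-\nu T}+\frac{\eta\mathcal E}{\nu},$$
*where*
$$\nu=c_1\Big(\frac1{\eta\mu_\eta}+D+\tau+\eta^2L^2D^3\Big)^{-1}.$$

**Remark.** Differences between the clients' latencies $D_i$ do not count as jitter. With exact gradients, the floor $\mathcal E$ vanishes if the clients share a minimizer or if $\hat J=0$. The noise term is not optimized and shows no speedup in $N$.

The stepsize condition is necessary up to its constant.

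**Theorem 2 (Divergence).** *There is an absolute constant $C_0$ such that, for all $D,J,\tau,K_m$ and every $\eta$ with $\eta L\Lambda\ge C_0$, the following exist:*

- *three scalar losses $f_j(x)=\frac a2(x-o_j)^2$ with a common curvature $a\in[L/9,L]$;*
- *an initial model and an admissible schedule with in-order delivery;*

*for which the algorithm with exact gradients satisfies $\limsup_t|w^t|^{1/t}>1$.*

**Remark.** The following intuition explains the square root. Local descent absorbs a disturbance in about $m=1/(\eta L)$ rounds. The correction cancels those local steps $D$ rounds later, so the disturbance returns as an echo. The slowest echo loses a fraction of order $m^2/D^2$ of its amplitude per return. Well-timed jitter can add a fraction of order $J/D$. The two effects balance at $m^2\approx DJ$. Changing the number of local iterations shifts the absorption time by a fraction of a round, so it acts as one unit of jitter.

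**Theorem 3 (Optimal Tuning).** *Consider $\mu$-strongly convex losses $f_i$ with $\kappa=L/\mu\ge9$, and let*
$$\mathcal T=\kappa\Lambda+D\kappa^{2/3}.$$

*(a) With $\eta=\frac{c_0}{L}\min\{1/\Lambda,\ \kappa^{1/3}/D\}$, Theorem 1(b) holds with $1/\nu\lesssim\mathcal T$.*

*(b) For every $\eta>0$, there is a quadratic instance in this class, with exact gradients, on which one of the following occurs. Either the server model diverges under an admissible schedule, or, with constant delays, fresh reports and one local iteration,*
$$\limsup_t\max_i|x_i^t-x_i^*|^{1/t}\ge e^{-C/\mathcal T},$$
*where $C$ is an absolute constant.*

**Remark.** The improved rate also applies when no client can find the solution alone. Let $\mathcal X_i=\arg\min f_i$ and $\bigcap_i\mathcal X_i=\{w^*\}$. Suppose that, for some $0<\gamma\le1$,
$$f_i(x)-\min f_i\ge\tfrac\mu2\operatorname{dist}(x,\mathcal X_i)^2,\qquad \tfrac1N\textstyle\sum_i\operatorname{dist}(w,\mathcal X_i)^2\ge\gamma\|w-w^*\|^2.$$
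Consistent least squares with a unique solution has this form. Taking envelopes shows that $\mu_\eta=\gamma\mu/(1+\eta D\mu)$ is valid. With exact gradients and the stepsize of Theorem 3(a), the iterates converge to the minimizer of $f$ with time constant $O(\mathcal T/\gamma)$. A stepsize of order $1/(L(D+\tau))$ gives the bound $O(\kappa(D+\tau)/\gamma)$.

### 4.2 Discussions

**Comparison with DGA.** The algorithm of [16] sends blocks of $K$ gradients, whose average arrives $D'$ steps after the block ends. Count each local step as one round. This is then (1) with $K_m=1$, $\tau=0$, $J=K-1$ and $D=D'+K-1$. For convex losses, Theorem 1 extends the analyzed range from $\eta L\lesssim1/(K+D')$ to
$$\eta L\lesssim 1/\sqrt{K(K+D')}.$$
Theorem 2 concerns the worst admissible schedule, so it does not assert sharpness for this particular periodic one.

**Comparison with AFL-DGA.** The bound of [8] involves local iteration numbers and global gradient delays only through their sum. For (1), the sources of anarchy have different costs. Stale reports cost $\tau$, jitter costs $\sqrt{DJ}$, and freely chosen iteration numbers cost $\sqrt D$, however large $K_m$ is. On the other hand, [8, 16] consider nonconvex losses, which Theorem 1 does not cover.

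**Buffering.** A client can remove its jitter by holding each global gradient until it has age $D_i$. Such padding is used in [3] to obtain constant delays. By Theorems 1 and 2, for $\tau=0$ and $K_m>1$ it raises the stability threshold by a factor of order $\sqrt{J+1}$, although no correction is applied any earlier.

## 5 CONCLUSION AND FUTURE WORK

We determined, up to absolute constants, the largest stable stepsize and the best linear rate of anarchic DGA. Latency restricts the stepsize through its geometric mean with the jitter. The lower bounds concern the update (1), and other algorithms may be faster. Without a common minimizer, a larger stepsize also moves the target $w^*$. It remains open whether this bias can be removed at the same stepsize, and what the threshold is for random jitter.

## REFERENCES

[1] Y. Arjevani, O. Shamir, and N. Srebro. 2020. A tight convergence analysis for stochastic gradient descent with delayed updates. In *ALT*.

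[2] C. T. Dinh, N. H. Tran, and T. D. Nguyen. 2020. Personalized federated learning with Moreau envelopes. In *NeurIPS*.

[3] M. Even, H. Hendrikx, and L. Massoulié. 2021. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.

[4] S. Kale, A. Douillard, and Y. Donchev. 2025. Eager updates for overlapped communication and computation in DiLoCo. arXiv:2502.12996.

[5] C.-Y. Kao and B. Lincoln. 2004. Simple stability criteria for systems with time-varying delays. *Automatica* 40.

[6] A. Koloskova, S. U. Stich, and M. Jaggi. 2022. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. In *NeurIPS*.

[7] D. Kopyshevskiy, B. Thérien, N. Pinto, and E. Oyallon. 2026. LACCO: Local accumulation with computation–communication overlap. arXiv:2611.17991.

[8] D. Li and X. Gong. 2023. Anarchic federated learning with delayed gradient averaging.

[9] Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik. 2026. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866.

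[10] V. M. Popov. 1961. Absolute stability of nonlinear systems of automatic control. *Automation and Remote Control* 22.

[11] O. J. M. Smith. 1957. Closer control of loops with dead time. *Chemical Engineering Progress* 53.

[12] S. U. Stich and S. P. Karimireddy. 2020. The error-feedback framework: SGD with delayed gradients. *JMLR* 21.

[13] J. Wang, H. Liang, and G. Joshi. 2020. Overlap local-SGD: An algorithmic approach to hide communication delays in distributed SGD. In *ICASSP*.

[14] X. Wu, C. Liu, S. Magnússon, and M. Johansson. 2023. Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508.

[15] H. Yang, X. Zhang, P. Khanduri, and J. Liu. 2022. Anarchic federated learning. In *ICML*.

[16] L. Zhu, H. Lin, Y. Lu, Y. Lin, and S. Han. 2021. Delayed gradient averaging: Tolerate the communication latency for federated learning. In *NeurIPS*.

[17] Delay-independent constant stepsizes suffice for pure asynchronous SGD. arXiv:2612.47628.

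## A LEMMAS 1 AND 2 AND PROOFS

We stack the clients' vectors and use the inner product $\langle a,b\rangle=\frac1N\sum_i\langle a_i,b_i\rangle$. A vector of $\mathbb R^d$ is identified with its $N$-fold copy. The orthogonal projection $Q$ subtracts the client mean. Put $\varepsilon=\eta L\Lambda\le c_0\le1/6$. Note that $\hat J+\tau\le\Lambda$ and $\hat J\le2D$.

Set $u^t=0$ for $t<0$, and let $\tilde g^t=g^t-g^*$ and $\tilde u^t=u^t-g^*$. Define
$$y_i^t=w^t-\eta\sum_{k=1}^{D_i}u_i^{t-k},\qquad v_i^t=\tilde g_i^t-\tilde u_i^{t-D_i},$$
$$b_i^t=\sum_{k=1}^{D_i}\tilde u_i^{t-k},\qquad h_i^t=\sum_{k=1}^{D_i}\frac{D_i+1-k}{D_i}\tilde u_i^{t-k}.$$
Thus $y_i^t$ is the model obtained from the actual reports by applying every correction with delay exactly $D_i$. By (3) and direct subtraction,
$$\begin{aligned}y^t-x^*&=w^t-w^*-\eta b^t,& y^{t+1}-y^t&=-\eta v^t,\\ b^{t+1}-b^t&=v^t-\bar g^t,& h_i^{t+1}-h_i^t&=\tilde u_i^t-b_i^t/D_i.\end{aligned}\tag{4}$$

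Let $\varphi_i(x)=f_i(x)-f_i(x_i^*)-\langle g_i^*,x-x_i^*\rangle\ge0$, and put
$$\Phi^t=\frac1N\sum_i\varphi_i(y_i^t),\qquad S^t=\frac1N\sum_i\frac{\|b_i^t\|^2}{D_i},\qquad U^t=\frac1N\sum_i\sum_{k=1}^{D_i}\|\tilde u_i^{t-k}\|^2.$$
Cauchy–Schwarz gives $\|b^t\|^2,\|h^t\|^2\le DU^t$. Substituting $w^t-y_i^t=\eta(D_ig_i^*+b_i^t)$ and using (3) gives
$$\Delta^t:=\Phi^t+\frac\eta2S^t=\frac1N\sum_i\Big(f_i(y_i^t)+\frac{\|y_i^t-w^t\|^2}{2\eta D_i}\Big)-F_\eta^*\ \ge\ F_\eta(w^t)-F_\eta^*.\tag{5}$$

Let $q_0,\dots,q_{K-1}$ be the query points behind the report $g_i^t$. Define $\delta_t^2$ and $\Gamma_t^2$ by averaging $\|q_k-y_i^t\|^2$ and $\|\nabla\varphi_i(q_k)\|^2$, respectively, first over $k$ and then over $i$. Put
$$\xi_i^t=g_i^t-\frac1K\sum_k\nabla f_i(q_k),\qquad e_i^t=g_i^t-\nabla f_i(y_i^t).$$
By Jensen's inequality,
$$\mathbb E\|\xi^t\|^2\le\sigma^2,\qquad \|e^t\|\le L\delta_t+\|\xi^t\|,\qquad \|\tilde u^t\|\le\|\tilde g^t\|\le\Gamma_t+\|\xi^t\|.\tag{6}$$

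Our potential is
$$V^t=\frac{\|w^t-w^*\|^2}{2\eta}+\eta\langle h^t,b^t\rangle+\lambda\Big(\frac{2\Phi^t}{\eta}+U^t\Big).$$
Since $\eta|\langle h^t,b^t\rangle|\le\eta DU^t\le\lambda U^t/2$, we have
$$\frac{\|w^t-w^*\|^2}{2\eta}+\frac\lambda2U^t\le V^t\le\frac{\|w^t-w^*\|^2}{2\eta}+\frac{2\lambda}\eta\Delta^t+2\lambda U^t.\tag{7}$$

**Lemma 1.** *For every $t\ge0$,*
$$\begin{aligned}V^{t+1}-V^t\le{}&-\Delta^t-\frac{\Gamma_t^2}{2L}-\frac\lambda4\|v^t\|^2+\frac{\eta^2D}{\lambda}(U^t+2U^{t+1})\\&+\frac L2\delta_t^2+4\lambda\|e^t\|^2-\langle\xi^t,y^t-x^*\rangle.\end{aligned}$$

*Proof.* We omit the index $t$ where possible.

*Step 1: function values and pending gradients.* Smoothness gives
$$\tfrac2\eta(\Phi^{t+1}-\Phi^t)\le-2\langle\tilde g-e,v\rangle+\eta L\|v\|^2.$$
Since $\|\tilde g\|^2=\|\bar g\|^2+\|\tilde u\|^2$,
$$U^{t+1}-U^t=\|\tilde u\|^2-\|\tilde g-v\|^2=-\|\bar g\|^2+2\langle\tilde g,v\rangle-\|v\|^2.$$
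Add these, and use $\eta L\le1/4$ and $2\langle e,v\rangle\le\|v\|^2/4+4\|e\|^2$. The increment of $2\Phi/\eta+U$ is at most
$$-\|\bar g\|^2-\tfrac12\|v\|^2+4\|e\|^2.\tag{8}$$

*Step 2: the server model.* For every $q$, convexity and smoothness give
$$\langle\nabla\varphi_i(q),q-x_i^*\rangle\ge\varphi_i(q)+\tfrac1{2L}\|\nabla\varphi_i(q)\|^2,$$
$$\langle\nabla\varphi_i(q),y_i-q\rangle\ge\varphi_i(y_i)-\varphi_i(q)-\tfrac L2\|y_i-q\|^2.$$
Adding these and averaging over the query points yields
$$\langle\tilde g-\xi,y-x^*\rangle\ge\Phi+\frac{\Gamma^2}{2L}-\frac L2\delta^2.$$
The increment of $\|w-w^*\|^2/(2\eta)$ equals $-\langle\tilde g,w-w^*\rangle+\frac\eta2\|\bar g\|^2$. By (4), it is at most
$$-\Phi-\frac{\Gamma^2}{2L}+\frac L2\delta^2-\langle\xi,y-x^*\rangle-\eta\langle\tilde g,b\rangle+\frac\eta2\|\bar g\|^2.\tag{9}$$

*Step 3: the cross term.* By (4), the increment of $\eta\langle h,b\rangle$ equals
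$$\eta\langle\tilde u,b^t\rangle-\eta S^t+\eta\langle h^{t+1},v-\bar g\rangle.\tag{10}$$
The inner products involving $b$ or $h$ in (9) and (10) sum to
$$\eta\langle h^{t+1},v\rangle-\eta\langle h^{t+1}+b^t,\bar g\rangle\le\frac\lambda4\|v\|^2+\frac\lambda2\|\bar g\|^2+\frac{\eta^2}\lambda\big(2\|h^{t+1}\|^2+\|b^t\|^2\big).$$
Now add (9), (10) and $\lambda$ times (8). The coefficient of $\|\bar g\|^2$ is $(\eta-\lambda)/2\le0$, and $\Phi+\eta S\ge\Delta$. This gives the claim. ∎

Fix $T\ge1$ and a number $\omega\ge1$ with $\omega^{D+\tau}\le2$. For a sequence $a$ of scalars or stacked vectors, let
$$[a]^2=\sum_{t=0}^{T-1}\omega^t\,\mathbb E\|a^t\|^2,\qquad \Omega=\sum_{t=0}^{T-1}\omega^t.$$
We use the following *shift bound*. Delaying each client's component by its own fixed lag in $[0,D+\tau]$, with zero padding, increases $[a]$ by a factor of at most $\sqrt2$.

**Lemma 2.** *We have*
$$[\delta]\lesssim\eta\hat J\big([\Gamma]+\zeta\sqrt\Omega\big)+\eta(\hat J+\tau)\big([v]+\sigma\sqrt\Omega\big).$$

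*Proof.* Put $l=\tau_i^t$ and $t'=t-l$, and split
$$q_k-y_i^t=(q_k-x_i^{t'})+(y_i^{t'}-y_i^t)+(x_i^{t'}-y_i^{t'}).$$
We bound each contribution to $[\delta]$ by Minkowski's inequality.

The first term vanishes if $K_m=1$. Otherwise its length is at most $\frac\eta K\sum_j\|G_j\|$, so it contributes at most $\eta\big([\Gamma]+(\zeta+\sigma)\sqrt\Omega\big)$.

The second term has length at most $\eta\sum_{k=1}^{\min\{\tau,t\}}\|v_i^{t-k}\|$. By the shift bound, it contributes at most $\sqrt2\eta\tau[v]$.

For the third term, (2) gives
$$x_i^{t'}-y_i^{t'}=\eta\sum_{s\in\mathcal S}u_i^s,\qquad \mathcal S\subseteq[t'-D_i,\ t'-D_i+J)\cap[0,t').\tag{11}$$
Let $d^r$ be the image under $Q$ of the stacked vector $\big(\nabla f_i(y_i^{r+1})-\nabla f_i(y_i^r)\big)_i$. Then $\|d^r\|\le\eta L\|v^r\|$, and
$$u^s=u^{s+l}-\sum_{r=s}^{s+l-1}d^r+Qe^s-Qe^{s+l}.$$
For $s\in\mathcal S$, the index $s+l$ lies in $I=[t-D_i,\ t-D_i+J)\cap[0,t)$. All indices above lie in $I'=[t-D_i-\tau,\ t-D_i+J)\cap[0,t)$. Hence
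$$\|x_i^{t'}-y_i^{t'}\|\le\eta\sum_{r\in I}\|u_i^r\|+\eta\sum_{r\in I'}\big(J\|d_i^r\|+2\|(Qe^r)_i\|\big).$$
By the shift bound, this contributes at most
$$\sqrt2\eta J[u]+\sqrt2\eta(J+\tau)\big(\eta LJ[v]+2[e]\big).$$
By (6), $[u]\le[\Gamma]+(\zeta+\sigma)\sqrt\Omega$ and $[e]\le L[\delta]+\sigma\sqrt\Omega$. Also $\eta LJ\le1$. The resulting coefficient of $[\delta]$ is at most $2\sqrt2\,\varepsilon<1/2$. Since $[\delta]$ is finite, we can absorb that term on the left. ∎

## B PROOF OF THEOREM 1

Take $\nu=0$ in part (a), take $\nu$ as stated in part (b), and set $\omega=1/(1-\nu)$. We have $\eta L\tau\le1$ and $\eta LD^2\le D+\eta^2L^2D^3$. Therefore a small $c_1\le1$ ensures
$$\nu(D+\tau)\le\tfrac12,\qquad \nu\lambda D\le\tfrac1{128L},\qquad \nu V^t\le\tfrac12\Delta^t+2\nu\lambda U^t.$$
For part (b), the last inequality uses (5), (7) and the growth assumption. The first gives $\omega^{D+\tau}\le2$. Moreover,
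$$\beta:=\frac{\eta^2D^2}{\lambda}+\nu\lambda D\le\min\Big\{\frac1{64L},\ \lambda\Big\}.$$

Since $V^0\ge0$,
$$\sum_{t<T}\omega^t(V^{t+1}-V^t)\ge\omega^{T-1}V^T-V^0-\nu\sum_{t<T}\omega^tV^t.$$
Together with Lemma 1, this yields
$$\omega^{T-1}\mathbb EV^T+\frac12\sum_{t<T}\omega^t\mathbb E\Delta^t+\frac{[\Gamma]^2}{2L}+\frac\lambda4[v]^2\le V^0+R_1+R_2+R_3,\tag{12}$$
where
$$R_1=\frac{2\beta}{D}\sum_{t<T}\omega^t\mathbb E(U^t+U^{t+1}),\qquad R_2=\frac L2[\delta]^2+4\lambda[e]^2,$$
$$R_3=-\sum_{t<T}\omega^t\mathbb E\langle\xi^t,y^t-x^*\rangle.$$

*Bound on $R_1$.* Recall that $\tilde u^t=-g^*$ for $t<0$. By the shift bound, the weighted sums of $\mathbb EU^t$ and of $\mathbb EU^{t+1}$ are each at most $2D([\tilde u]^2+D\zeta^2)$. By (6),
$$R_1\le8\beta\big([\tilde u]^2+D\zeta^2\big)\le\frac{[\Gamma]^2}{4L}+16\lambda\sigma^2\Omega+8\lambda D\zeta^2.$$

*Bound on $R_2$.* By (6), $R_2\lesssim L(1+\lambda L)[\delta]^2+\lambda\sigma^2\Omega$. Since $1+\lambda L\lesssim(1+\eta LD)^2$ and $\eta(\hat J+\tau)\le\lambda$,
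$$L(1+\lambda L)\eta^2\hat J^2\lesssim\frac{\rho^2}L,\qquad L(1+\lambda L)\eta^2(\hat J+\tau)^2\le2\varepsilon\lambda.$$
Lemma 2 now gives
$$R_2\lesssim\frac{\rho^2}{L}[\Gamma]^2+\varepsilon\lambda[v]^2+\mathcal E\Omega.$$
The square root in the stepsize condition is used here, to ensure that
$$\rho=\eta L\hat J+\eta^2L^2D\hat J\le\varepsilon+\varepsilon^2.$$

*Bound on $R_3$.* The vector $y_i^{t-\tau_i^t}$ depends only on computations started before round $t-\tau_i^t$. Hence $\mathbb E\langle\xi_i^t,y_i^{t-\tau_i^t}-x_i^*\rangle=0$. Bounding $y_i^t-y_i^{t-\tau_i^t}$ as in Lemma 2 gives
$$R_3\le\sqrt2\eta\tau[v]\,\sigma\sqrt\Omega\le\frac\lambda8[v]^2+4\lambda\sigma^2\Omega.$$

For small $c_0$, the left side of (12) absorbs all terms in $[\Gamma]^2$ and $[v]^2$. Also $V^0\lesssim\mathcal B$ by (7), because $\Delta^0=f(w^0)-F_\eta^*$ and $U^0\le D\zeta^2$. Thus
$$\omega^{T-1}\mathbb EV^T+\sum_{t<T}\omega^t\mathbb E\Delta^t\lesssim\mathcal B+\mathcal E\Omega.$$
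With $\omega=1$, this and (5) prove (a).

For (b), we have $\Omega\le\omega^{T-1}/\nu$, so $\mathbb EV^T\lesssim\mathcal Be^{-\nu T}+\mathcal E/\nu$. By (4), (11) and (7),
$$\|w^T-w^*\|^2+\|x^T-x^*\|^2\lesssim\|w^T-w^*\|^2+\eta^2DU^T+\eta^2J^2\zeta^2\lesssim\eta V^T+\mathcal E/L.$$
Finally $1/L\le\eta/\nu$, since $\nu\le\eta\mu_\eta\le\eta L$. ∎

## C PROOF OF THEOREM 2

We test the recursion against a decaying three-phase wave. The schedule will make every term on one side nonpositive while the other side is positive, so the tested series cannot converge absolutely. Superscripts on $z$, $z_3$ and $r$ denote powers, and $\mathrm i$ is the imaginary unit.

**Lemma 3.** *(i) Let $n\ge1$ be an integer, and let $m\ge1$ and $q\in\{0,\frac12\}$ be such that $M=n+m+q$ is an integer. Put $\theta=2\pi/M$ and*
$$A(z)=m+\sum_{k=1}^nz^k+qz^{n+1}.$$
*Then $|A(e^{\mathrm i\theta})|\le4\pi m^2/n$.*

*(ii) Let $W$ and $Z\ne0$ be complex numbers, let $Z_j=Ze^{2\pi\mathrm ij/3}$, and put $\chi=-(\operatorname{Im}W)|Z|\cos(3\arg Z)$. Then*
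$$|\operatorname{Im}(WZ_j)+\chi|\le3|W|\,|\operatorname{Im}Z_j|\qquad(j=0,1,2).$$

*Proof.* (i) At $z=e^{\mathrm i\theta}$ we have $\sum_{k=1}^Mz^k=0$, so
$$A(z)=q(z^{n+1}-1)+\sum_{k=n+1}^M(1-z^k).$$
Each difference has modulus at most $m\theta$, and the weights sum to $m+2q\le2m$.

(ii) Let $\vartheta=\arg Z_j$. Then $\cos3\vartheta=\cos(3\arg Z)$ and $\cos\vartheta-\cos3\vartheta=2\sin\vartheta\sin2\vartheta$. Hence
$$\operatorname{Im}(WZ_j)+\chi=|Z|\sin\vartheta\,\big(\operatorname{Re}W+2\operatorname{Im}W\sin2\vartheta\big).\qquad∎$$

**Case 1: $\eta L(1+\tau)>2$.** Give every client the loss $Lx^2/2$, and let $w^0=1$. All clients compute one gradient at each multiple of $1+\tau$ and reuse it in between. Every $1+\tau$ rounds, the common model is multiplied by $1-\eta L(1+\tau)<-1$.

**Setup for the other cases.** We may now assume that $\eta L\le2$ and $\eta L\sqrt{D\hat J}\ge C_0-2$. Use fresh reports, $w^0=0$, clients $j=0,1,2$, and a curvature with $\alpha=\eta a\in(0,1]$. A client's report satisfies $\eta m_j^tg_j^t=x_j^t-o_j$, where $m_j^t=1/\alpha$ for one local iteration and $m_j^t=1/\alpha+1/(4-\alpha)$ for two. Thus (2) becomes
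$$m_j^tg_j^t+\sum_{s<t}\bar g^s+\sum_{s:\ s<t\le s+D_j^s}u_j^s=-\frac{o_j}{\eta}.\tag{13}$$

In each case we choose $n,m,q$ as in Lemma 3(i), with $n/m^2$ larger than any prescribed constant once $C_0$ is large. By continuity, for $z=re^{\mathrm i\theta}$ with $r<1$ close enough to $1$,
$$|A(z)|\le r^{n+1}/200.\tag{14}$$
Put $\psi_j=\theta/12+2\pi j/3$ and $p_j^t=\operatorname{Im}(z^te^{\mathrm i\psi_j})$. Then $\sum_jp_j^t=0$. The three numbers $\sum_{t\ge0}p_j^t=\operatorname{Im}\big(e^{\mathrm i\psi_j}/(1-z)\big)$ are not all equal. The rearrangements below are valid if
$$\sum_sr^s\max_j|g_j^s|<\infty.\tag{15}$$
We construct schedules for which (15) leads to a contradiction.

**Case 2: $J\ge1$.** Use one local iteration, and set
$$B=\min\Big\{\Big\lceil\frac J2\Big\rceil,\Big\lceil\frac1{\eta L}\Big\rceil\Big\},\quad m=\Big\lceil\frac1{\eta LB}\Big\rceil+\frac32,\quad n=\Big\lfloor\frac DB\Big\rfloor-2,\quad q=\frac12.$$
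Since $\eta LB\le3$, we have $m\le9/(\eta LB)$. Therefore
$$\frac{D}{Bm^2}\ge\frac1{81}\min\Big\{\frac{\eta^2L^2DJ}{2},\ \eta LD\Big\}.$$
This is large because $D\ge J\ge\hat J/2$, so $n/m^2$ is large too. Define $\alpha$ by $1-(1-\alpha)^B=1/m$. Then $1/m\le\alpha B\le1/(m-1)$, which gives $a\in[L/9,L]$.

Divide time into blocks of $B$ rounds. Deliver all global gradients of block $s$ to client $j$ at the end of block $s+n$ or block $s+n+1$. Every such schedule is in order. Its delays lie in $[nB,(n+2)B-1]$. It is admissible because $(n+2)B\le D$ and $2B-1\le J$.

Within a block, each client performs plain gradient descent. So $\eta$ times its summed gradient is $(x_j-o_j)/m$, where $x_j$ is its model at the start of the block. The block sums therefore satisfy (13) with $m_j^t=m$ and $D_j^s\in\{n,n+1\}$. For the rest of this case, time counts blocks and $g$ denotes block sums.

Multiply (13) by $p_j^t$ and sum over $t$ and $j$. Since $\sum_jp_j^t=\sum_ju_j^s=0$, for any real numbers $\chi^s$ we get
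$$\sum_s\sum_ju_j^sc_j^s=-\frac1\eta\sum_jo_j\sum_tp_j^t,$$
$$c_j^s=\operatorname{Im}\big(A(z)z^se^{\mathrm i\psi_j}\big)+\chi^s\pm\tfrac12p_j^{s+n+1}.$$
The sign is plus for delay $n+1$ and minus for delay $n$.

Choose $\chi^s$ by Lemma 3(ii), with $Z=z^{s+n+1}e^{\mathrm i\psi_0}$ and $W=A(z)z^{-n-1}$. By (14), the first two terms of $c_j^s$ sum to at most $\frac3{200}|p_j^{s+n+1}|$ in modulus. So one choice of delay gives $c_j^s\ge0$ and the other gives $c_j^s\le0$.

Set $o_j=-\sum_tp_j^t$, which makes the right side positive. The value $u_j^s$ depends only on the delays of earlier blocks. We can therefore choose the delays inductively so that $u_j^sc_j^s\le0$ for all $s$ and $j$. For this schedule, (15) is impossible.

**Case 3: $J=0$ and $K_m\ge2$.** Let every delay equal $n=D$, and take $q=0$ and $m=\lceil1/(\eta L)\rceil+2$. Then $m\le7/(\eta L)$, so $n/m^2$ is large. Choose $\alpha\in(0,1]$ with
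$$\frac1\alpha+\frac1{2(4-\alpha)}=m.$$
Then $a\in[L/7,L]$. One or two local iterations give $m_j^t=m-\delta$ or $m+\delta$, respectively, where $\delta=1/(8-2\alpha)\ge1/8$.

Let $\chi^s$ be given by Lemma 3(ii) with $Z=z^se^{\mathrm i\psi_0}$ and $W=A(z)$. With $z_3=re^{3\mathrm i\theta}$, define
$$\ell^s=-\operatorname{Im}A(z)\cdot\operatorname{Re}\frac{z_3^s\,e^{3\mathrm i\psi_0}}{m+z_3/(1-z_3)}.$$
Summing a geometric series shows that $m\ell^s+\sum_{t>s}\ell^t=\chi^s$.

At $r=1$, the number $z_3/(1-z_3)$ has real part $-1/2$ and modulus at least $1/(3\theta)$. Adding $m\ge1$ does not reduce its modulus. Hence $|\ell^s|\le4\theta|A(z)|r^s$ for $r$ close to $1$.

The numbers $\theta s$, $2\pi j/3$ and $\pi$ are all multiples of $\theta/6$. So $\theta s+\psi_j$ is at distance at least $\theta/12$ from $\pi\mathbb Z$, and $|p_j^s|\ge\theta r^s/20$. By (14), $|\ell^s|\le\frac25|p_j^s|$.

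Multiply (13) by $p_j^t+\ell^t$ and sum. Because all delays are equal, we obtain
$$\sum_s\sum_jg_j^sc_j^s=-\frac1\eta\sum_jo_j\sum_t(p_j^t+\ell^t),$$
where
$$\begin{aligned}c_j^s&=m_j^s(p_j^s+\ell^s)+\sum_{t>s}\ell^t+\sum_{k=1}^Dp_j^{s+k}\\&=\operatorname{Im}\big(A(z)z^se^{\mathrm i\psi_j}\big)+\chi^s\pm\delta(p_j^s+\ell^s).\end{aligned}$$
In the last line, the first two terms sum to at most $\frac3{200}|p_j^s|$ in modulus. The last term has modulus at least $\frac3{40}|p_j^s|$. So the iteration number determines the sign of $c_j^s$.

Set $o_j=-\sum_t(p_j^t+\ell^t)$. These numbers are not all zero, so the right side is positive. The sign of $g_j^s$ is that of $x_j^s-o_j$, which does not depend on $K_j^s$. We can therefore choose $K_j^s\in\{1,2\}$ inductively so that $g_j^sc_j^s\le0$. Again (15) is impossible.

**Growth of the server model.** In Cases 2 and 3 the runs are deterministic, so the inductive choices define fixed schedules. We return to counting rounds. The failure of (15) gives $\limsup_t\max_j|x_j^t-o_j|^{1/t}>1$.

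Since $\eta g_j^t$ is a multiple of $x_j^t-o_j$ with factor in $[0,1]$,
$$|x_j^t-o_j-\eta g_j^t|+\eta|g_j^t|=|x_j^t-o_j|.$$
By (1), the quantity $|x_j^t-o_j|+\eta\sum_{s<t\le s+D_j^s}|g_j^s|$ therefore increases in round $t$ by at most $\eta\sum_{s+D_j^s=t}|\bar g^s|$. Hence
$$|x_j^t-o_j|\le|o_j|+\sum_{s<t}|w^{s+1}-w^s|,$$
and $\limsup_t|w^t|^{1/t}>1$ follows. ∎

## D PROOF OF THEOREM 3

(a) The Moreau envelope with parameter $\eta D_i$ of a $\mu$-strongly convex function is $\mu/(1+\eta D_i\mu)$-strongly convex. So Theorem 1(b) applies with $1/(\eta\mu_\eta)=1/(\eta\mu)+D$. For the stated stepsize, $1/(\eta\mu)\lesssim\mathcal T$ and $\eta^2L^2D^3\le D\kappa^{2/3}$.

(b) If $\eta L>2$ or $\eta L\Lambda\ge C_0$, Appendix C gives a divergent instance with curvature in $[\mu,L]$. Assume that neither holds.

With all losses equal to $\mu x^2/2$ and $w^0=1$, the error is $(1-\eta\mu)^t\ge e^{-2\eta\mu t}$. Here $1/(\eta\mu)\ge\kappa\Lambda/C_0$. Let $C_1$ be a large absolute constant. If $\eta LD\le C_1\kappa^{1/3}$, then also $1/(\eta\mu)\ge D\kappa^{2/3}/C_1$, and we are done.

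Otherwise let $m=\lceil1/(\eta L)\rceil\le3/(\eta L)$. Then $m/D\le3/C_1$, and $a=1/(\eta m)$ lies in $[L/3,L]$. Take two clients with losses $\frac a2(x-1)^2$ and $\frac a2(x+1)^2$, constant delay $D$, and $w^0=0$. By symmetry $\bar g^t=0$, so (13) gives
$$\sum_{t\ge0}g_1^tz^t=-\frac1{\eta(1-z)A(z)},\qquad A(z)=m+\sum_{k=1}^Dz^k.$$

Let $M=D+m$ and $z_0=e^{2\pi\mathrm i/M}$. Lemma 3(i) gives $|A(z_0)|\le4\pi m^2/D$. The identity $\sum_{k=1}^Mkz_0^k=Mz_0/(z_0-1)$ gives
$$|A'(z_0)|\ge\frac{M^2}{2\pi}-mM\ge\frac{D^2}{10}.$$
Also $|A''(z)|\lesssim D^3$ for $|z-z_0|\le1/D$. On the circle $|z-z_0|=200m^2/D^3$, for large $C_1$,
$$|A(z)-A'(z_0)(z-z_0)|\le\frac{4\pi m^2}{D}+O\Big(\frac{m^4}{D^3}\Big)<\frac{20m^2}{D}\le|A'(z_0)(z-z_0)|.$$
By Rouché's theorem, $A$ has a zero $z_1$ with $|z_1|\le1+200m^2/D^3$. Since $A(1)>0$, we have $z_1\ne1$. Thus $z_1$ is also a pole of the generating function of $g_1^t-g_1^*=a(x_1^t-x_1^*)$, and
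$$\limsup_t|x_1^t-x_1^*|^{1/t}\ge e^{-200m^2/D^3}.$$
Finally, $D^3/m^2\ge\eta^2L^2D^3/9\gtrsim D\kappa^{2/3}$. The slower of the two instances therefore has time constant $\gtrsim\max\{\kappa\Lambda,\ D\kappa^{2/3}\}\ge\mathcal T/2$. ∎
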